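# Round Lower Bounds for Convex Markov Random Fields

Claude

*Autonomous unpublished manuscript*

A Markov Random Field with $m$ convex unary and pairwise terms and $K$ labels can be minimized by Kolmogorov's algorithms in $O(K)$ rounds. Each round evaluates the terms at $O(m)$ points and computes a maximum flow. In total this is as many evaluations as reading the whole input.

We show that no method of choosing the points does better, even with unlimited computation between rounds. For large $K$ and $m\ge K^8$, a deterministic exact algorithm with at most $K/4$ rounds needs $\Omega(mK)$ evaluations, and a randomized one needs $\Omega(mK/\log^3K)$. With $O(m)$ evaluations per round, the deterministic round complexity is therefore $\Theta(K)$.

The hard instances have maximum degree three and integer values of $O(K\log m)$ bits. We show that this precision is necessary up to logarithmic factors.

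## 1 Introduction

A *convex MRF function* on a simple graph $(\mathcal V,\mathcal E)$ is an energy

$$E(\mathbf x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}V_{uv}(x_v-x_u),\qquad x_u\in\{0,\dots,K-1\},\tag{1}$$

whose terms $D_u$ and $V_{uv}$ are convex. Let $m$ bound the number $|\mathcal V|+|\mathcal E|$ of terms. Each term is a table with fewer than $2K$ entries. A single convex table is minimized by bisection in $O(\log K)$ steps. We ask whether a network of such tables can likewise be minimized in few rounds while reading only a small part of it.

**Algorithms** Ishikawa [12] and Ahuja, Hochbaum and Orlin [2] read all $\Theta(mK)$ entries at once and solve one large minimum cut problem. Kolmogorov [14] gives a primal and a primal-dual algorithm, developed further with Shioura [15]. Both solve at most $2K$ small cut problems, each built from $O(m)$ entries. Proximity scaling [11] gives $O(|\mathcal V|\log K)$ small cut problems, which is no gain when $K$ is small relative to the graph.

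The step bound of [14] is tight for that particular descent method, whose exact iteration count was found by Murota and Shioura [16]. This says nothing about other algorithms, which might use the flow to extrapolate, minimize surrogate energies, or sample the tables. For $V_{uv}(z)=\lambda_{uv}|z|$ there is indeed an exponential saving: by the threshold property of Hochbaum [10], all nodes can be bisected simultaneously in $O(\log K)$ rounds.

**Our contributions** We show that general convex terms allow no such saving. Suppose an exact algorithm inspects the terms $Q$ times in total, in $R$ adaptive rounds. For large $K$ and $m\ge K^8$ we prove

$$R+O(Q/m)\ge K/3\quad\text{(deterministic)},\qquad R+O(Q\log^3K/m)\ge K/3\quad\text{(randomized)}.$$

The algorithm sees exact values of individual terms at points of its choice, and may compute anything from them. The bounds therefore cover flow reuse and other uses of dual information. Both algorithms of [14] attain the first bound up to a constant factor, as does the one-round construction of [12, 2].

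We also determine the role of precision. In the same range of $m$, with $B$-bit integer values and $m$ evaluations per round, the number of rounds needed is $\min\{K,B\}$ up to factors polylogarithmic in $m$.

These are bounds on access to unknown terms. They are not running time bounds for terms given by short formulas, such as the stitching energy of [14]. Our graphs have bounded degree but are not grids.

**Other related work** Hochbaum [9] proves lower bounds for separable convex allocation that are logarithmic in the range of the variables. Dong et al. [7] minimize sums of Lipschitz convex terms of bounded arity to normalized accuracy $\epsilon$ with $O(m\log(m/\epsilon))$ sequential subgradient queries, and show that $\Omega(m\log(1/\epsilon))$ are needed. The almost-linear time flow algorithm of Chen et al. [5] is also sequential, and its running time depends on the precision. We know of no earlier lower bound for (1) that is polynomial in $K$ when individual terms can be evaluated.

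Round lower bounds are known for general convex functions [17, 6] and for submodular functions [3, 4]. There the oracle evaluates the whole objective. The closest is the work of Assadi, Chen and Khanna [3], who encode a form of pointer chasing [18] in a cut function with geometrically varying weights. We borrow this plan. The use of such weights to make a network simulate a computation goes back to [8]. In our model, however, a cut function is read completely in one round of $O(m)$ evaluations. We must instead hide the pointers at unknown positions inside convex tables.

**Outline** Section 2 defines the model and states the main theorem. Section 3 constructs the hard energies, and section 4 proves the lower bounds. Section 5 treats bounded precision.

## 2 Model and main theorem

An algorithm knows the graph and $K$. It learns about a term $h$ through *probes* of two kinds.

- A *value probe* specifies $z$ and returns $h(z)$.
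- A *slope probe* specifies a real $\varphi$ and returns the interval of minimizers of $h(z)+\varphi z$.

A *round* is a batch of probes, chosen using the answers from earlier rounds. The probes may be distributed among the terms in any way. An *$(R,Q)$-algorithm* always uses at most $R$ rounds and at most $Q$ probes in total. Its computation is unrestricted.

Each MAXFLOW step in [14] needs $O(m)$ value probes. Each DIJKSTRA step needs one slope probe per term, with $\varphi$ equal to the current flow. Thus both algorithms of [14] are $(O(K),O(mK))$-algorithms.

**Theorem 1.** *There are constants $C,K_0$ such that the following holds for $K\ge K_0$ and $m\ge K^8$. Consider convex MRF functions with $K$ labels, at most $m$ terms, maximum degree three, and integer term values in $[0,m^{CK}]$.*

*(a) If a deterministic $(R,Q)$-algorithm finds a minimizer of every such function, then $R+CQ/m\ge K/3$.*

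*(b) If a randomized $(R,Q)$-algorithm finds a minimizer of every such function with probability at least $2/3$, then $R+CQ\log^3K/m\ge K/3$.*

Taking $R\le K/4$ in part (a) shows that the number of probes must be a constant fraction of the input size. The theorem also gives the full trade-off between the number of rounds and their size.

**Corollary 2.** *Let $K\ge K_0$, $m\ge K^8$, and let $q$ be an integer with $1\le q\le K$. With $qm$ probes per round, $\Theta(K/q)$ rounds are necessary and sufficient for deterministic exact minimization of (1). Randomized algorithms need $\Omega(K/(q\log^3K))$ rounds.*

*Proof.* For the lower bounds, put $Q=Rqm$. For the upper bound, recall that an UP step replaces $\mathbf x$ by a minimizer of $E$ over the feasible points of $\mathbf x+\{0,1\}^{\mathcal V}$. By [14, Theorem 1], $K-1$ such steps from $\mathbf x=\mathbf 0$ reach a global minimizer. During $q$ consecutive steps the argument of each term moves by at most $q$. These steps can therefore be simulated from $(2q+1)m$ values, which fit into three rounds. □

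## 3 Hard energy functions

We write $z_+=\max\{z,0\}$ and $[S]=\{1,\dots,S\}$. The name of a node also denotes its label. Set

$$T=K-3,\qquad S=8K^2 .$$

The construction has further parameters, chosen in section 4: a length $L$, drifts $\theta_1,\dots,\theta_L\in\{0,1\}$, and multiplicities $N_1,\dots,N_L\ge T$. Let $W=\sum_\ell N_\ell$.

For each $(\beta,\gamma)\in[S]^2$ there is a *track* consisting of $L$ *cells*. Cell $\ell$ contains $N_\ell$ *hidden edges*. Each hidden edge $e$ carries bits $\xi_{e,1},\dots,\xi_{e,T}$. These bits are the only unknown part of the instance.

For $t\in[T]$, the *record* $(t,\beta,\gamma)$ consists of the $W$ bits $\xi_{e,t}$ on track $(\beta,\gamma)$. Let $y_\ell$ be the OR of its bits in cell $\ell$. The record defines a walk clipped to the interval $[t,K-2]$:

$$w_0=t,\qquad w_\ell=\min\{K-2,\ \max\{t,\ w_{\ell-1}+y_\ell-\theta_\ell\}\}.\tag{2}$$

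The record is *high* if $w_L=K-2$ and *low* if $w_L=t$.

We say that $\xi$ *encodes the path* $\beta_1,\dots,\beta_{T+1}$ if the following conditions hold.

- We have $\beta_1=1$, and $\beta_1,\dots,\beta_T$ are distinct.
- For each $t\in[T]$, the record $(t,\beta_t,\gamma)$ is high for $\gamma=\beta_{t+1}$ and low for all other $\gamma$.

**Theorem 3.** *For an absolute constant $c$, there is a simple graph of maximum degree three with at most $cS^2W$ nodes and edges in total, and for every $\xi$ a convex MRF function $E_\xi$ on it with $K$ labels, such that:*

*(a) All term values are integers in $[0,(S^2W)^{cK}]$.*

*(b) The answer to any probe is determined by at most three bits of $\xi$, whose positions depend only on the probe.*

*(c) If $\xi$ encodes a path, then $\beta_{T+1}$ can be read from any minimizer of $E_\xi$ by a rule independent of $\xi$.*

The energy works in $T$ stages. Stage $t$ compresses the hidden edges of the tracks $(\beta_t,\cdot)$ to label difference $t$ or $t+1$, where their $t$-th bits matter. One cell can move a label by only one unit. The walk adds these units up to a difference large enough to select the tracks of the next stage. All stages share the same hidden edges, so a constant fraction of all table entries hold unknown bits.

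### 3.1 Construction

We allow parallel edges at first and remove them at the end. There are three kinds of nodes.

- Cell $\ell$ of each track has two *shared* nodes $a_\ell,b_\ell$. Its hidden edges join these two nodes.
- For every stage $t\in[T]$, the cell also has two *private* nodes $p_\ell,r_\ell$. At stage $t$, the symbol $p_0$ means the constant $t$.
- There are *selectors* $s_{t,\beta}$ for $t\in[T+1]$ and $\bar s_{t,\beta}$ for $t\in[T]$, where $\beta\in[S]$.

We omit the stage and track indices of nodes when they are clear. For a bit $\sigma$ define

$$g_\sigma(d)=\begin{cases}-4d&d<0,\\ 2\sigma&d=0,\\ 0&d>0.\end{cases}$$

Its successive differences are $\dots,-4,\ 2\sigma-4,\ -2\sigma,\ 0,\dots$, so it is convex.

The terms are arranged in groups. The first group is

$$F_0=|s_{1,1}-(K-1)|+\sum_{\beta\ne1}|s_{1,\beta}-1| .$$

Each stage $t$ contributes five groups. Below, $e$ runs over the hidden edges of cell $\ell$ of track $(\beta,\gamma)$.

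$$
\begin{aligned}
F_{t,1}&=\sum_\beta\Big[\bar s_{t,\beta}+2\sum_{\beta'\ne\beta}(s_{t,\beta'}-\bar s_{t,\beta})_+\Big],\\
F_{t,2}&=\sum_{\beta,\gamma,\ell}\Big[(t-p_\ell)_++(p_\ell-K+2)_++(p_\ell-s_{t,\beta})_++(\bar s_{t,\beta}-r_\ell)_++(p_{\ell-1}-t-b_\ell)_+\Big],\\
F_{t,3}&=\sum_{\beta,\gamma,\ell}\Big[\sum_e g_{\xi_{e,t}}(a_\ell-b_\ell-t)+(a_\ell-r_\ell)_++(r_\ell-p_{\ell-1})_+\Big],\\
F_{t,4}&=\sum_{\beta,\gamma}\Big[(K-p_L)_++2\sum_\ell(p_\ell-a_\ell+\theta_\ell)_+\Big],\\
F_{t,5}&=\sum_\gamma\Big[s_{t+1,\gamma}+2\sum_\beta\big(p_L^{t,\beta,\gamma}+1-s_{t+1,\gamma}\big)_+\Big].
\end{aligned}
$$

Every summand is a nonnegative convex function of one label or of a difference of two labels. Every group takes integer values smaller than $\Lambda=20KS^2W$.

List the groups in the order $F_0,F_{1,1},\dots,F_{1,5},F_{2,1},\dots,F_{T,5}$, and add them with weights $\Lambda^{5T},\Lambda^{5T-1},\dots,1$. The sum is smaller than $\Lambda^{5T+1}$. Its minimizers are exactly the lexicographic minimizers of the list.

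Let $\omega_t$ be the weight of $F_{t,3}$. We collect the contributions of a hidden edge $e$ into the single term

$$V_e(z)=\sum_{t=1}^T\omega_t\,g_{\xi_{e,t}}(z-t),\qquad z=a_\ell-b_\ell .\tag{3}$$

There are $S^2W$ such terms. The number of other terms is $O(TS^2L)$, which is $O(S^2W)$ because $N_\ell\ge T$.

Finally, replace each node by a path with one copy for each incident pairwise term. Put the sum of its unary terms on one copy, and the term $\Lambda^{5T+1}|z|$ on each path edge. In every minimizer all copies of a node agree, so the minimizers correspond to those before the replacement. The resulting graph is simple, has maximum degree three and has size $O(S^2W)$. This defines $E_\xi$.

### 3.2 Analysis of the construction

Part (a) of theorem 3 is immediate. We prove the other two parts.

**Theorem 3, part (b)** Only the terms (3) depend on $\xi$. The value $V_e(z)$ depends only on $\xi_{e,z}$, and on no bit if $z\notin[T]$. This settles value probes.

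For slope probes, put $\omega_t=0$ and $\xi_{e,t}=0$ for $t\notin[T]$, and let $u_z=2\omega_z+4\sum_{t>z}\omega_t$. Then

$$V_e(z)-V_e(z+1)=2\xi_{e,z}\omega_z+(4-2\xi_{e,z+1})\omega_{z+1}+4\sum_{t>z+1}\omega_t\ \in\ [u_{z+1},u_z].$$

The answer to the probe is determined by comparing these numbers with $\varphi$. A comparison can depend on $\xi$ only if $0\le z\le T$ and $u_{z+1}\le\varphi\le u_z$. Since $u_0>u_1>\dots>u_{T+1}$, this holds for at most two consecutive values of $z$. They involve at most three bits.

**Theorem 3, part (c)** We work with the graph before the nodes are split. Let $X_t$ be the set of lexicographic minimizers of the groups preceding stage $t$. We prove the following for $t=1,\dots,T+1$.

(I1) Throughout $X_t$ we have $s_{t,\beta_t}=K-1$, and $s_{t,\beta}=t$ for $\beta\ne\beta_t$.

(I2) $X_t$ is a Cartesian product. Each selector that has occurred so far is fixed. Each track has one factor, on its shared nodes and its private nodes of earlier stages. All remaining nodes are free.

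(I3) If $\beta\notin\{\beta_1,\dots,\beta_{t-1}\}$, then every labeling of the shared nodes of track $(\beta,\gamma)$ with $a_\ell-b_\ell\ge t$ for all $\ell$ extends to an element of its factor.

Since $T+1=K-2$, statement (I1) for $t=T+1$ proves part (c). For $t=1$ all three statements follow from the definition of $F_0$. Assume them for some $t\le T$.

A function $s+2\sum_i(\alpha_i-s)_+$ has the unique minimizer $s=\max_i\alpha_i$. Hence $F_{t,1}$ fixes $\bar s_{t,\beta_t}=t$, and $\bar s_{t,\beta}=K-1$ for $\beta\ne\beta_t$. With the selectors fixed, $F_{t,2},F_{t,3},F_{t,4}$ separate over the tracks. By (I2) we may minimize them on each track separately.

*Tracks with $\beta\ne\beta_t$.* The track's part of $F_{t,2}$ vanishes exactly when $p_\ell=t$ and $r_\ell=K-1$ for all $\ell$, whatever the shared labels are. In particular $p_L=t$. Up to constants, its parts of $F_{t,3}$ and $F_{t,4}$ are then

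$$\sum_{\ell,e}g_{\xi_{e,t}}(a_\ell-b_\ell-t)\qquad\text{and}\qquad2\sum_\ell(t-a_\ell+\theta_\ell)_+ .$$

Both are nonnegative. Both vanish if $a_\ell-b_\ell\ge t+1$ for all $\ell$, since then also $a_\ell\ge t+1$. Every such labeling that was available before stage $t$ therefore remains available. This proves (I3) for $t+1$.

*Tracks with $\beta=\beta_t$.* We first minimize $F_{t,2}$ and $F_{t,3}$ ignoring the restrictions from earlier stages. The track's part of $F_{t,2}$ vanishes exactly when

$$t\le p_\ell\le K-2,\qquad r_\ell\ge t,\qquad b_\ell\ge p_{\ell-1}-t\qquad\text{for all }\ell .$$

Fix any such $p_1,\dots,p_L$ and consider cell $\ell$ in $F_{t,3}$. Put $i=a_\ell-p_{\ell-1}$ and $d=a_\ell-b_\ell-t$, so that $d\le i$. The two terms containing $r_\ell$ sum to at least $i_+$, with equality at $r_\ell=p_{\ell-1}$. It remains to minimize

$$i_++\sum_e g_{\xi_{e,t}}(d)\qquad\text{subject to }d\le i.$$

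If $y_\ell=0$, the minimum is $0$ and is attained only at $d=i=0$. If $y_\ell=1$, then $d\le0$ costs at least $2$, so the minimum is $1$ and is attained only at $d=i=1$. In both cases

$$a_\ell=p_{\ell-1}+y_\ell,\qquad b_\ell=p_{\ell-1}-t .\tag{4}$$

These are valid labels. The minimum value does not depend on $p_1,\dots,p_L$, so these nodes still range freely over $[t,K-2]$. Moreover, (4) gives $a_\ell-b_\ell\ge t$. Since $\beta_t$ differs from $\beta_1,\dots,\beta_{t-1}$, statement (I3) shows that the earlier stages exclude none of these minimizers.

Put $\delta_\ell=y_\ell-\theta_\ell$. By (4), the track's part of $F_{t,4}$ is

$$K-p_L+2\sum_\ell(p_\ell-p_{\ell-1}-\delta_\ell)_+ .$$

For $p\in[t,K-2]$, let $\Phi_\ell(p)$ be the minimum of $\sum_{j\le\ell}(p_j-p_{j-1}-\delta_j)_+$ subject to $p_\ell=p$. We claim that

$$\Phi_\ell(p)=\mathit{const}+(p-w_{\ell-1}-\delta_\ell)_+=\mathit{const}'+(p-w_\ell)_+ .$$

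The second equality follows from (2), because $t\le p\le K-2$. The first is clear for $\ell=1$. For $\ell>1$ it follows by induction from

$$(p'-w_{\ell-1})_++(p-p'-\delta_\ell)_+\ \ge\ (p-w_{\ell-1}-\delta_\ell)_+ ,$$

which is an equality at $p'=w_{\ell-1}$.

Thus $p_L$ minimizes $-p+2(p-w_L)_+$, which forces $p_L=w_L$. This value is $K-2$ for $\gamma=\beta_{t+1}$ and $t$ otherwise.

All nodes $p_L$ of stage $t$ are now fixed. Group $F_{t,5}$ sets $s_{t+1,\gamma}=1+\max_\beta p_L^{t,\beta,\gamma}$, which gives (I1) for $t+1$. Each step preserved the product structure, so (I2) holds as well. □

## 4 Proof of the lower bounds

By theorem 3(b), an $(R,Q)$-algorithm running on $E_\xi$ can be regarded as requesting at most $3Q$ bits of $\xi$ in $R$ rounds. We turn it into a strategy for a pointer chasing game. Throughout this section $K$ is sufficiently large.

### 4.1 Pointer chasing

Let $\pi_1,\dots,\pi_T$ be independent uniformly random permutations of $[S]$. Put $\beta_1=1$ and $\beta_{t+1}=\pi_t(\beta_t)$. A player asks rounds of *questions* of the form "is $\pi_t(\beta)=\gamma$?" and then guesses $\beta_{T+1}$.

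**Lemma 4.** *A randomized strategy with at most $R$ rounds and at most $Q'$ questions in expectation guesses correctly with probability at most*

$$\frac{R+160\,Q'/S^2}{T}+\frac4S .$$

The proof is in the Appendix. The values $\beta_2,\dots,\beta_T$ are independent and uniform. Hence $\beta_1,\dots,\beta_T$ are distinct except with probability at most $T^2/(2S)\le1/16$.

We associate the question "is $\pi_t(\beta)=\gamma$?" with the record $(t,\beta,\gamma)$. We will make the record high if the answer is yes and low otherwise. The player will supply many of its bits without asking the question.

### 4.2 Deterministic algorithms

Take $L=2K$, $\theta_\ell=0$ and $N_\ell=N$, where $N$ is the largest integer with $cS^2W\le m$. Since $S^2W=128K^5N$ and $m\ge K^8$, we have $N\ge T$ and $S^2W=\Theta(m)$. An all-zero record is low. A record is high if at least $K$ of its cells contain a one.

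The player runs the algorithm and treats each record as follows. While at most $W/2$ of its bits have been requested, counting the current round, every request is answered with $0$. In the first round in which this limit is exceeded, the player asks the record's question. All bits of the record not supplied in earlier rounds are then set to $1$ if the answer is yes, and to $0$ otherwise. This uses at most $R$ rounds and $6Q/W$ questions.

For the analysis, complete the remaining records by the same rule when the run ends. The resulting $\xi$ agrees with every answer given to the algorithm. In a record whose answer is yes, at most $W/2=KN$ bits are zero. At least $K$ of its cells therefore contain a one, and it is high. All other records are low.

With probability at least $15/16$, then, $\xi$ encodes the path $\beta_1,\dots,\beta_{T+1}$, and the algorithm's output reveals $\beta_{T+1}$. Lemma 4 gives

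$$R+\frac{960\,Q}{S^2W}\ \ge\ \Big(\frac{15}{16}-\frac4S\Big)T\ \ge\ \frac K3 .$$

This proves theorem 1(a).

### 4.3 Randomized algorithms

The records above can be classified by reading a few random cells. We replace them by random walks whose bias is too small to detect cheaply. The walk must end exactly at the boundary, so the bias has to grow towards the end. We compensate by giving the later cells more edges.

**Parameters** Let $\lambda=\lceil100\ln K\rceil$, $J=\lceil\log_2K\rceil$, $L=4^J\lambda$ and $\theta_\ell=\ell\bmod2$. Count the cells from the end by $i=L+1-\ell$. *Block* $0$ consists of the cells with $i\le\lambda$. For $1\le j\le J$, block $j$ consists of those with $4^{j-1}\lambda<i\le4^j\lambda$.

Let $M=NL$ for an integer $N$. Each cell of block $0$ gets $M$ hidden edges, and each cell of block $j\ge1$ gets $M/(4^j\lambda)\ge N$. Then

$$W=\lambda M+\tfrac34JM=\Theta(M\log K),\qquad S^2W=\Theta(NK^6\log^2K).$$

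Take the largest $N$ with $cS^2W\le m$. Again $N\ge T$ and $S^2W=\Theta(m)$.

We define two distributions $\mu_0,\mu_1$ on records. In both, the bits are independent, and identically distributed within each block.

- In block $0$, a bit is $0$ under $\mu_0$. Under $\mu_1$ it is $1$ with probability $\lambda/M$.
- In block $j\ge1$, the bit probability is chosen so that $\Pr[y_\ell=1]$ is $\frac12-2^{-j-1}$ under $\mu_0$ and $\frac12+2^{-j-1}$ under $\mu_1$.

**Lemma 5.** *(a) Except with probability at most $(L+1)e^{-\lambda/8}$, a record drawn from $\mu_1$ is high. With the same bound, a record drawn from $\mu_0$ is low.*

*(b) Let $\eta=1/1600$. For some integer $k=\Omega(W/\log^3K)$, there is a coupling of $\mu_0$ and $\mu_1$ under which, with probability at least $1-\eta$, the first $k$ bits of every block agree.*

*Proof.* (a) Let $Y_i$ be the sum of $y_\ell$ over the last $i$ cells. Consider $\mu_1$. Each cell of block $0$ has $y_\ell=0$ with probability at most $e^{-\lambda}$. If $i$ lies in block $j\ge1$, each of the last $i$ cells has $y_\ell=1$ with probability at least $\frac12+2^{-j-1}$. Hoeffding's inequality gives

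$$\Pr[Y_i<i/2]\le\exp(-2i\,4^{-j-1})\le e^{-\lambda/8},\qquad \Pr[Y_L<L/2+2^{-J-2}L]\le e^{-\lambda/8}.$$

Suppose none of these events occurs. The last $i$ drifts sum to $\lfloor i/2\rfloor$ or $\lceil i/2\rceil$, and $Y_i$ is an integer. Every suffix sum of the steps $y_\ell-\theta_\ell$ is therefore nonnegative. Their total is at least $2^{-J-2}L\ge K$.

The walk must visit $K-2$, since otherwise it is never clipped from above and $w_L\ge t+K$. After its last visit it is not clipped from above, and the remaining steps have nonnegative sum. Hence $w_L=K-2$.

Under $\mu_0$, the symmetric estimate gives $Y_i\le\lfloor i/2\rfloor$ for all $i$, except with probability at most $Le^{-\lambda/8}$. Every suffix sum is then nonpositive. The walk starts at $t$, and considering its last visit to $t$ shows that $w_L=t$.

(b) We bound the Kullback–Leibler divergence of one bit under $\mu_0$ from the same bit under $\mu_1$. In block $0$ it is $-\ln(1-\lambda/M)\le2\lambda/M$.

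In block $j\ge1$, put $\nu=M/(4^j\lambda)$. The two bit probabilities $\alpha_0,\alpha_1$ have the form $1-u^{1/\nu}$ with $u=\frac12\pm2^{-j-1}\in[\frac14,\frac34]$. They lie in $[\frac1{4\nu},\frac34]$. The derivative of $u^{1/\nu}$ is at most $4/\nu$ on $[\frac14,\frac34]$, so $|\alpha_0-\alpha_1|\le4\cdot2^{-j}/\nu$. Bounding the divergence by the $\chi^2$ divergence gives

$$\frac{(\alpha_0-\alpha_1)^2}{\alpha_1(1-\alpha_1)}\le\frac{256\cdot4^{-j}}{\nu}=\frac{256\lambda}{M}.$$

Take $k=\lfloor\eta^2M/(128\lambda(J+1))\rfloor$. This is $\Omega(W/\log^3K)$ and is smaller than the number of bits in any block. The first $k$ bits of all blocks have total divergence at most $2\eta^2$. By Pinsker's inequality their total variation distance is at most $\eta$, which yields the coupling. □

**Theorem 1, part (b)** For each record, the player privately draws a coupled pair from lemma 5(b), independently of everything else. Call its members tape $0$ and tape $1$. The *correct* tape is tape $1$ if the answer to the record's question is yes, and tape $0$ otherwise.

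The player runs the algorithm. The $i$-th distinct bit requested from a block of a record receives the value of the $i$-th bit of that block on the correct tape. To do this, the player asks the record's question in two cases:

- in the first round, if the tapes disagree among the first $k$ bits of some block;
- otherwise, in the first round in which the number of bits requested from the record exceeds $k$.

Until then the two tapes give the same answers. The player uses at most $R$ rounds, and at most $\eta TS^2+3Q/k$ questions in expectation.

When the run ends, fill the unrequested bits from the unused parts of the correct tapes. Each position has received a fresh independent bit with the distribution of its block. Given the permutations and the algorithm's coins, the records are therefore independent, with law $\mu_1$ or $\mu_0$ according to their answers. In particular $\xi$ is independent of those coins, so the algorithm minimizes $E_\xi$ with probability at least $2/3$.

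By lemma 5(a), every record is high or low as intended, except with probability at most $TS^2(L+1)e^{-\lambda/8}\le1/16$. The player thus succeeds with probability at least $\frac23-\frac1{16}-\frac1{16}>\frac12$. Lemma 4 gives

$$R+\frac{480\,Q}{kS^2}\ \ge\ \Big(\frac12-160\eta-\frac4S\Big)T\ \ge\ \frac K3 .$$

Since $kS^2=\Omega(m/\log^3K)$, theorem 1(b) follows. □

The difficulty of these instances comes from adaptivity. With $T$ rounds, an encoded path can be followed using only $TSW=O(m/K)$ probes in total.

## 5 Bounded precision

The hard energies have values of $O(K\log m)$ bits. The next theorem shows that much shorter values cannot give the same lower bound.

**Theorem 6.** *Let $K\ge K_0$, $m\ge K^8$ and $B\ge1$. Consider convex MRF functions with $K$ labels, at most $m$ terms and integer term values in $[0,2^B)$. Allow $m$ probes per round.*

*(a) A deterministic algorithm finds a minimizer in $O(\min\{K,\ (B+\log m)\log K\})$ rounds.*

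*(b) Every deterministic exact algorithm needs $\Omega(\min\{K,\ B/\log m\})$ rounds. For randomized algorithms with success probability $2/3$, this bound holds after division by $\log^3K$.*

Part (a) is a geometric improvement argument in the spirit of [13, 1], and we claim no novelty for the method.

**Part (a)** The bound $O(K)$ is in corollary 2. For the other bound, let $\mathbf x$ be the current configuration and let $\mathbf x^*$ be a minimizer. Consider a term $h$ whose argument is $z$ at $\mathbf x$ and $z+d$ at $\mathbf x^*$.

Probe $h$ at $z$, at all points $z\pm2^i$ in its domain, and at both ends of the domain. Doing this for all terms takes $O(\log K)$ rounds. Let $\tilde h$ be the piecewise linear interpolant of these values. It is convex and satisfies $\tilde h\ge h$. Let $\tilde E$ be the sum of the interpolants.

If $d\ne0$, some probed point $z+d'$ has $\frac12\le d'/d\le1$. Convexity gives

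$$\tilde h(z+d/2)-h(z)\le\frac{d}{2d'}\big(h(z+d')-h(z)\big)\le\frac12\big(h(z+d)-h(z)\big).$$

The outer inequality also holds for $d=0$. Summing over the terms, we obtain $\tilde E(\mathbf c)\le\frac12(E(\mathbf x)+E(\mathbf x^*))$ for $\mathbf c=\frac12(\mathbf x+\mathbf x^*)$.

The arguments of a term at $\lfloor\mathbf c\rfloor$ and $\lceil\mathbf c\rceil$ are integers that differ by at most one and average to its argument at $\mathbf c$. Since $\tilde h$ is linear between consecutive integers,

$$\tilde E(\lfloor\mathbf c\rfloor)+\tilde E(\lceil\mathbf c\rceil)=2\tilde E(\mathbf c).$$

Replacing $\mathbf x$ by an integer minimizer of $\tilde E$ therefore at least halves the gap $E(\mathbf x)-E(\mathbf x^*)$. The gap is an integer below $m2^B$, so it is zero after $O(B+\log m)$ repetitions.

**Part (b)** Let $\kappa=\min\{K,\lfloor B/(C'\log m)\rfloor\}$ for a large constant $C'$. If $\kappa<K_0$, the claim holds because at least one round is needed.

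Otherwise take the hard instances for $\kappa$ labels, with their parameters $T$ and $\Lambda$. Extend every term to $K$ labels by its defining formula, which keeps it convex and nonnegative. Add $\Lambda^{5T+1}(x_u-\kappa+1)_+$ to each unary term. The minimizers are unchanged, and so is the proof of theorem 3(b). The term values are at most $m^{O(\kappa)}$, which is below $2^B$ when $C'$ is large enough. The arguments of section 4, with $\kappa$ in place of $K$ and $Q=Rm$, give the claim. □

## Appendix: proof of lemma 4

The bound is affine in $Q'$, so we may assume that the strategy is deterministic. View $\pi_t$ as an $S\times S$ permutation matrix, which we call *layer* $t$.

We introduce a referee who keeps a set of *disclosed* pairs $(\beta,\pi_t(\beta))$ and a set of *refuted* pairs in each layer. A row or column is *open* if it contains no disclosed pair. The referee processes the questions of a round one at a time, and does the following in the layer of each question.

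1. Mark the pair as disclosed or refuted, according to the answer.
2. Disclose the true pair of each open row or column that has more than $S/8$ refuted pairs.
3. If fewer than $S/2$ rows remain open, disclose the whole layer.

Given the referee's history, the layers are independent. Each is uniform among the permutations that contain its disclosed pairs and avoid its refuted pairs.

**Undisclosed pairs are unlikely** Between questions, every undisclosed pair satisfies

$$\Pr[\pi_t(\beta)=\gamma\mid\text{history}]\le4/S .\tag{5}$$

To see this, we may assume that its row and column are open, since otherwise the probability is zero. The layer then has at least $S/2$ open rows.

Take a consistent permutation $\pi$ with $\pi(\beta)=\gamma$. For at least $S/2-1-2\cdot S/8=S/4-1$ open rows $\beta'\ne\beta$, neither $(\beta',\gamma)$ nor $(\beta,\pi(\beta'))$ is refuted. Exchanging the images of $\beta$ and $\beta'$ gives a consistent permutation that avoids $(\beta,\gamma)$. The new permutation determines $\beta'$ as the preimage of $\gamma$, and hence determines $\pi$. This proves (5).

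**Number of disclosed pairs** Let $Z$ be the final number of disclosed pairs. By (5), rule 1 discloses at most $4Q'/S$ new pairs in expectation. Each question concerns one row and one column, so rule 2 discloses at most $16Q'/S$ pairs in expectation. Rule 3 at most doubles the total. Thus

$$\mathbb E Z\le40\,Q'/S .$$

**Progress along the path** Let $Y$ be the final number of layers $t$ whose *path pair* $(\beta_t,\beta_{t+1})$ is disclosed. Condition on the history before some round, and suppose that some path pair is still undisclosed. The history determines the first such layer $\tau$, and it determines $\beta_\tau$.

By (5), $\beta_{\tau+1}$ takes each value with probability at most $4/S$. Applying independent permutations preserves this bound. It therefore holds for $\beta_t$ for every $t>\tau$.

The questions of the round are already fixed. The set of pairs that the round discloses in layer $t$ is thus a function of $\pi_t$ alone, and is independent of $\beta_t$. For $t>\tau$, the probability that this set contains the path pair is at most $4/S$ times its expected size. Layer $\tau$ contributes at most one path pair. Summing over layers and rounds,

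$$\mathbb E Y\le R+\frac4S\,\mathbb E Z\le R+\frac{160\,Q'}{S^2}.$$

By Markov's inequality, $\Pr[Y=T]\le\mathbb EY/T$. If the final history has $Y<T$, then $\beta_{T+1}$ takes each value with conditional probability at most $4/S$, as above. Adding the two bounds proves the lemma. □

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

[2] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica*, 39:189–208, 2004.

[3] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019. arXiv:1904.04720.

[4] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. In *FOCS*, 2022. arXiv:2207.04342.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

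[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[8] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

[9] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19:390–409, 1994.

[10] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov Random Fields and related problems. *J. ACM*, 48:686–701, 2001.

[11] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37:843–862, 1990.

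[12] H. Ishikawa. Exact optimization for Markov Random Fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

[13] A. V. Karzanov and S. T. McCormick. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM J. Computing*, 26:1245–1275, 1997.

[14] V. Kolmogorov. Primal-dual algorithm for convex Markov Random Fields. Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[15] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization*, 6:378–393, 2009.

[16] K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters*, 42:361–366, 2014.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

[18] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 22:211–219, 1993.
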